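\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\F}{\mathbb F}
\newcommand{\MC}{\operatorname{MC}}
\newcommand{\SOS}{\operatorname{SOS}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dec}{\operatorname{dec}}
\title[Recognizing Exactness of the Sum-of-Squares Hierarchy]{Recognizing Exactness of the Sum-of-Squares Hierarchy for Max-Cut Is EXP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Recognizing exactness of the standard semidefinite relaxation of Max-Cut is NP-complete, even for unweighted graphs. We study the same question for the sum-of-squares hierarchy, with the level given as part of the input, and show that it is EXP-hard. This holds for connected simple unweighted graphs, even when a maximum cut is supplied.

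The hardness is robust. For some $\varepsilon>0$, it is EXP-complete to distinguish $n$-vertex graphs on which level $d$ is exact from those on which level $dn^\varepsilon$ still has additive gap at least one. Hence the first exact level cannot be approximated within $n^\varepsilon$ in polynomial time, and evaluating the hierarchy requires time $2^{n^{\Omega(1)}}$. Neither conclusion needs a complexity assumption.

The same construction shows that the sum-of-squares degree, the Sherali--Adams degree, and the resolution width needed to refute a system of parity equations are EXP-hard to approximate within a polynomial factor.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:introduction}
For a graph $G=(V,E)$ on $n$ vertices, the maximum cut value is
\[
\MC(G)=\max_{s\in\{-1,1\}^V}\cut(s),\qquad \cut(s)=\frac12\sum_{uv\in E}(1-s_us_v).
\]
A \emph{pseudo-expectation of level $d$} is a linear functional $\pE$ on the functions of degree at most $2d$ on $\{-1,1\}^V$ such that $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le d$. Level $d$ of the sum-of-squares, or Lasserre, hierarchy~\cite{Lasserre,Laurent} is the semidefinite program (SDP)
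\begin{equation}\label{eq:sos}
\SOS_d(G)=\max\{\pE\cut:\ \pE\text{ is a pseudo-expectation of level }d\}.
\end{equation}
Level one is the relaxation of Goemans and Williamson~\cite{GW}. Level $d$ is \emph{exact} if $\SOS_d(G)=\MC(G)$. The values are nonincreasing in $d$, and level $\lceil n/2\rceil$ is always exact~\cite{FSP}. We call the first exact level the \emph{exactness rank} of $G$.

Solving~\eqref{eq:sos} at a high level is expensive, so one would like to know in advance which level suffices. We show that the exactness rank cannot be predicted efficiently, even very roughly.

\subsection{Previous work}
Delorme and Poljak~\cite{DP} proved that exactness of level one is NP-complete for weighted graphs. Bhardwaj~\cite{Bhardwaj} proved this for connected simple unweighted graphs, even with an optimal primal--dual pair supplied. He asked about stronger relaxations, including fixed levels of sum-of-squares hierarchies. Bhardwaj, Chen, and Narayanan~\cite{BCN} relate a recognition problem for the optimal face of an exact instance to semidefinite feasibility. In continuous polynomial optimization, Vargas~\cite{Vargas} proved that deciding finite convergence of the hierarchy is NP-hard.

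Exponential-time hardness is known for some combinatorial hierarchies. Kolaitis and Panttaja~\cite{KP} proved it for existential pebble games, and Berkholz~\cite{Berkholz} for resolution width. Their reductions concern the exact value of the parameter and do not provide semidefinite solutions. We know of no earlier result of this kind for sums of squares.

Several ideas in our proof are borrowed. The passage from the width of parity derivations to pseudo-expectations is due to Grigoriev~\cite{Grigoriev} and Schoenebeck~\cite{Schoenebeck}, and we bound width by the method of Ben-Sasson and Wigderson~\cite{BSW}. Reusing variables to compress a formula goes back to Razborov~\cite{Razborov}; see~\cite{BN,GLNS} for parity systems. We arithmetize computations as Goldwasser, Kalai, and Rothblum do~\cite{GKR}, and control errors layer by layer as in the no-signaling proofs of Kalai, Raz, and Rothblum~\cite{KRR}. Our expander, with its analysis, is that of Kalev and Ta-Shma~\cite{KT}. The decoding of sparse words into algebraic functions through power sums follows OpenAI's reduction for the closest vector problem~\cite{OpenAI}. Chebyshev polynomials have been used for sum-of-squares certificates on the cube before, for example in~\cite{KPW}. We prove each of these ingredients in the form needed here.

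\subsection{Contributions}
Let EXP be the class of problems solvable in deterministic time $2^{\operatorname{poly}}$. All reductions are deterministic polynomial-time many-one reductions.

\begin{theorem}\label{thm:main}
There is a constant $\varepsilon>0$ for which the following promise problem is EXP-complete. Given a connected simple unweighted graph $G$ on $n$ vertices, a maximum cut of $G$, and an integer $d\ge1$, distinguish between
\[
\SOS_d(G)=\MC(G)\qquad\text{and}\qquad \SOS_{\lfloor dn^\varepsilon\rfloor}(G)\ge\MC(G)+1.
\]
In particular, deciding from $(G,d)$ whether level $d$ is exact is EXP-hard.
\end{theorem}

\begin{corollary}\label{cor:time}
There is a constant $\delta>0$ such that no deterministic algorithm running in time $O(2^{n^\delta})$ approximates the exactness rank within a factor $n^\varepsilon$, or computes $\SOS_d(G)$ from $G$ and $d\le n$ within additive error $1/3$. Neither task is possible in polynomial space unless $\mathrm{PSPACE}=\mathrm{EXP}$.
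\end{corollary}

Max-Cut itself is solvable in polynomial space. Thus, unless $\mathrm{PSPACE}=\mathrm{EXP}$, the hierarchy is strictly harder to evaluate than the problem it relaxes.

Our second result concerns refutations.

\begin{theorem}\label{thm:refutation}
There is a constant $\varepsilon>0$ for which the following problem is EXP-hard. Given $n$ linear equations over $\F_2$, each in at most three variables, and an integer $d$, distinguish between these cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item the clauses expressing the equations have a resolution refutation of width $d$;
\item some pseudo-expectation of level $\lfloor dn^\varepsilon\rfloor$ satisfies every equation with probability one.
\end{enumerate}
\end{theorem}

The proof has three stages. We first express an exponential-time computation as a parity system with exponentially many variables. A distinguished variable can be shown to vanish using short equations if and only if the computation accepts. We then compress this system to polynomial size. A variable becomes the graph of a polynomial over a finite field, and every derivation using short equations in the compressed system decodes to one in the original system.

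Finally, we pass from refutation to optimization. Max-Cut has no hard constraints, and a pseudo-expectation may violate each equation with small probability. Along an exponentially deep derivation, such errors can grow doubly exponentially. Self-correction reduces the loss to a single exponential, and a Chebyshev polynomial reduces it to a polynomial. Neither step introduces an additive error, so the resulting certificate proves exactness on an unweighted graph.

Section~\ref{sec:certificates} relates parity systems to Max-Cut certificates. Section~\ref{sec:base} constructs the exponential system, and Section~\ref{sec:compression} compresses it. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Section~\ref{sec:extensions} treats refutations and fixed levels, and Section~\ref{sec:conclusion} lists open questions.

\section{Optimality Certificates}
\label{sec:certificates}
A \emph{parity system} is a finite family of linear forms over $\F_2$, called its \emph{axioms}, each of which is required to vanish. We identify a form $U$ with its set of variables. Thus $|U|$ is its size, and $[U]\in\{0,1\}$ denotes its value. A \emph{derivation} of $U$ is a sequence of forms ending with $U$, each of which is zero, an axiom, or the sum of two earlier forms. It has \emph{width} $w$ if all these forms have size at most $w$.

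Pseudo-expectations on bits $x_i$ are defined through $s_i=(-1)^{x_i}$. At level $d$, they induce consistent probability distributions on all sets of at most $d$ variables, because an indicator function is its own square. We write $\Pr$ for these \emph{local distributions}. If $U_1,\ldots,U_j$ have size at most three and all partial sums $U_1+\cdots+U_i$ have size at most $d-3$, then induction gives
\begin{equation}\label{eq:union}
\Pr[U_1+\cdots+U_j=1]\le\sum_{i=1}^j\Pr[U_i=1].
\end{equation}

Throughout this section, $\mathcal S$ is a parity system with $N\ge2$ axioms of size at most three, and $t$ is one of its variables. The number of violated axioms is
\[
\nu=\sum_{U\in\mathcal S}[U].
\]

\begin{lemma}[{\cite{Grigoriev,Schoenebeck}}]\label{lem:pseudo}
Let $d\ge2$. If $t$ has no derivation of width $2d+1$, then some pseudo-expectation of level $d$ satisfies $\pE t=1$ and $\pE\nu=0$.
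\end{lemma}
\begin{proof}
Substitute $t=1$. For a form $U$ of size at most $2d$ in the other variables, put $\pE(-1)^{[U]}=1$ if $U$ is derivable in width $2d+1$, put $\pE(-1)^{[U]}=-1$ if $U+t$ is, and use the value zero otherwise. The first two cases exclude each other, since $t$ is not derivable.

For forms of size at most $d$, let $\chi(U,V)=\pE(-1)^{[U+V]}$. If $\chi(U,V)$ and $\chi(V,V')$ are nonzero, adding the two derived forms shows that their product is $\chi(U,V')$. Hence the moment matrix $\chi$ is block diagonal, and each block is $vv^\top$ for a sign vector $v$. Every axiom holds with probability one by definition.
\end{proof}

\subsection{Reducing the multiplier}
The next lemma replaces an exponentially large multiplier by a polynomial one.

\begin{lemma}\label{lem:chebyshev}
Let $\Lambda\ge1$, $d\ge3$, and $D=\lceil\sqrt N\log_2(2\Lambda)\rceil$. Suppose that $\pE t\le\Lambda\pE\nu$ for every pseudo-expectation of level $d$. Then
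\[
\pE t\le(1+2D^2)\pE\nu
\]
for every pseudo-expectation of level $d+3D+6$.
\end{lemma}
\begin{proof}
With $T_D$ the Chebyshev polynomial of degree $D$, set
\[
P(y)=T_D\Bigl(\frac{N+1-2y}{N-1}\Bigr)\Big/T_D\Bigl(\frac{N+1}{N-1}\Bigr).
\]
The denominator is at least $\frac12\bigl(\frac{\sqrt N+1}{\sqrt N-1}\bigr)^D\ge\frac12e^{2D/\sqrt N}\ge\Lambda$. Also $P(0)=1$ and $|P|\le1$ on $[0,N]$, so Markov's inequality for derivatives gives $|P'|\le D^2$ there. Therefore
\begin{equation}\label{eq:univariate}
\Lambda^{-1}-P(y)^2\ge0\ \text{ on }[1,N],\qquad 2D^2y-1+P(y)^2\ge0\ \text{ on }[0,N].
\end{equation}

By the Markov--Luk\'acs theorem, a polynomial of degree at most $2D$ that is nonnegative on $[\alpha,\beta]$ equals $\sigma_0+(y-\alpha)(\beta-y)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of degrees at most $2D$ and $2D-2$. For an axiom $U$,
\[
[U](\nu-1)(N-\nu)=\sum_{V\ne U}\sum_{V'}[U][V](1-[V'])
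\]
is a sum of indicators of degree at most nine. So is $t\nu(N-\nu)$. Substitute $y=\nu$ in~\eqref{eq:univariate}, and multiply the first inequality by $[U]$ and the second by $t$. Both products are sums of squares of functions of degree at most $3D+6$. Summing the first over $U$ and using $\pE[(1-t)\nu]\ge0$ in the second, we obtain
\[
\pE[\nu P(\nu)^2]\le\Lambda^{-1}\pE\nu,\qquad \pE[t(1-P(\nu)^2)]\le2D^2\pE\nu.
\]

If $\pE P(\nu)^2>0$, then $f\mapsto\pE[fP(\nu)^2]$ is a positive multiple of a pseudo-expectation of level $d$. The hypothesis gives $\pE[tP(\nu)^2]\le\Lambda\pE[\nu P(\nu)^2]\le\pE\nu$. If $\pE P(\nu)^2=0$, then $\pE[tP(\nu)^2]=0$. In either case, adding the bound on $\pE[t(1-P(\nu)^2)]$ proves the lemma.
\end{proof}

\subsection{From parity systems to graphs}
As in~\cite{Bhardwaj}, we represent each constraint by a square containing a private auxiliary sign.

\begin{lemma}\label{lem:graph}
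Suppose that $t$ lies in the span of $\mathcal S$, and let $\omega\ge1$ be an integer. In time polynomial in $N$ and $\omega$, one can construct a connected simple unweighted graph $G$ on $O(\omega N)$ vertices, together with a maximum cut, such that for every $d\ge3$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $\pE t\le\omega\pE\nu$ for all pseudo-expectations of level $d$, then $\SOS_{2d}(G)=\MC(G)$;
\item if some pseudo-expectation of level $3d$ has $\pE t=1$ and $\pE\nu=0$, then $\SOS_d(G)\ge\MC(G)+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Introduce a reference sign $s_0$ and a sign $s_x$ for each variable, and read the bit $x$ as $(1-s_0s_x)/2$. For an axiom $U=x+x'+x''$, introduce a sign $s_U$ and put
\[
\Pi_U=\tfrac14(s_x+s_{x'}+s_{x''}-s_0-2s_U)^2.
\]
For a shorter axiom, use $s_0$ in place of each missing sign. The first four terms sum to $\pm2$ if $U$ vanishes, and to $0$ or $\pm4$ otherwise. Thus $\min_{s_U}\Pi_U=[U]$. The function
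\[
\Pi=\tfrac14(s_t+s_0)^2+\omega\sum_U\Pi_U
\]
has minimum $1-t+\omega\nu$ over the auxiliary signs. This is at least one because $t$ is in the span of $\mathcal S$, and it equals one when all bits are zero.

Write $\Pi=\text{constant}-\sum_{i<j}w_{ij}(1-s_is_j)/2$, where the $w_{ij}$ are integers. Join $i$ and $j$ by $w_{ij}$ new paths of length three if $w_{ij}>0$, and by $|w_{ij}|$ new paths of length two if $w_{ij}<0$. The best cut of a path of length three gains one when its ends differ, and that of a path of length two loses one. For connectedness, also join the reference vertex to each other sign by one path of each length; their contributions sum to a constant. The resulting graph $G$ is simple. For a constant $C$, we have $\cut\le C-\Pi$, with equality when the internal signs of each path alternate starting from one end. Hence $\MC(G)=C-1$, and the zero assignment gives a maximum cut.

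The difference $C-(1-t+\omega\nu)-\cut$ is a sum of nonnegative functions of at most five signs. Each bit has degree two in the signs, so a pseudo-expectation of level $2d$ on signs induces one of level $d$ on bits. This proves~(a).

For~(b), put $s_0=1$, and choose the auxiliary and path signs optimally as above. Every sign is then a function of at most three bits, and $\cut=C-(1-t+\omega\nu)$ identically. Substitution gives a pseudo-expectation of level $d$ with value $C$.
\end{proof}

\section{The Base Combinatorial Problem}
\label{sec:base}
A \emph{succinct system} of arity $k\ge3$ is specified by Boolean circuits $\phi_1,\ldots,\phi_k:\{0,1\}^m\to\{0,1\}^m$. Its variables are $x_\alpha$ for $\alpha\in\{0,1\}^m$, and its axioms are
\[
x_{\phi_1(\alpha)}+\cdots+x_{\phi_k(\alpha)}\qquad(\alpha\in\{0,1\}^m).
\]
One variable $x_*$ is designated as the \emph{goal}.

\begin{definition}
A succinct system is \emph{$T$-layered}, where $T\ge1$, if there are nonempty sets of variables $X_0,\ldots,X_T$ with the following properties. Every variable in $X_0$ is an axiom, and $x_*\in X_T$. For each $x\in X_{\tau+1}$, there is a random tuple $(x_1,\ldots,x_{k-1})\in X_\tau^{k-1}$ such that $x+x_1+\cdots+x_{k-1}$ is always an axiom, and a uniformly chosen entry of the tuple is uniformly distributed on $X_\tau$.
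\end{definition}

\begin{proposition}\label{prop:base}
Fix a language in EXP. From any sufficiently long input, of length $n_0$, one can compute in polynomial time a succinct system and an integer $T$ written in binary such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if the input is in the language, the system is $T$-layered;
\item otherwise, $x_*$ has no derivation of width $2^{n_0}$.
\end{enumerate}
\end{proposition}

\subsection{An expander}
For a prime $p$, a polynomial $f\in\F_p[Y]$, and $y\in\F_p$, define
\[
\operatorname{jet}(f,y)=\bigl(y,f(y),f'(y),\ldots,f^{(h-1)}(y)\bigr)\in\F_p^{h+1}.
\]

\begin{lemma}[{after~\cite{KT}}]\label{lem:expander}
Suppose that $p\ge hr$. If $S$ is a set of polynomials of degree less than $r$ and $p|S|<2^h$, then $\operatorname{jet}$ takes at least $(p-hr)|S|$ values on $S\times\F_p$.
\end{lemma}
\begin{proof}
By counting coefficients, some nonzero multilinear polynomial $Q_0(Z_0,\ldots,Z_{h-1})$ vanishes at the last $h$ coordinates of all these jets. Write $Q[f]=Q(f,f',\ldots,f^{(h-1)})$. For $f\in S$, the polynomial $Q_0[f]$ has degree less than $p$ and vanishes on $\F_p$, so it is zero.

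Let $Q_{i+1}$ be the derivative of $Q_i$ with respect to the variable of largest index that occurs in it, and stop at a nonzero constant. For $f\in S$, let $i$ be least with $Q_{i+1}[f]\ne0$. At least $p-hr$ points $y$ satisfy $Q_{i+1}[f](y)\ne0$. We claim that $\operatorname{jet}$ is injective on the set of all such pairs $(f,y)$.

The jet determines $y$. It also determines $i$, since $Q_{i+1}$ is the first polynomial of the sequence not vanishing on it. Let $Z_j$ be the last variable of $Q_i$. Differentiating $Q_i[f]=0$ exactly $e\ge1$ times expresses $Q_{i+1}[f]\cdot f^{(j+e)}$ as a fixed polynomial in lower derivatives of $f$. Thus the jet determines all derivatives of $f$ at $y$. Since $\deg f<p$, it determines $f$.
\end{proof}

\subsection{The construction}
\begin{proof}[Proof of Proposition~\ref{prop:base}]
A single-tape machine for the language gives a fixed cellular automaton with the following behavior. It runs for $2^a$ steps on a ring of $2^a$ cells, where $a\ge n_0$ is polynomial in $n_0$. Initially, all but the first $n_0+1$ cells hold the symbol $0$. At the end, cell $0$ holds the symbol $1$ if and only if the input is accepted. We regard the symbols as elements of $\F_p$, for a prime $p=\Theta(a^2)$ chosen below. The local rule is given by a polynomial $\psi$ of constant degree in three variables.

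\smallskip
\noindent\emph{Arithmetization.}
Let $V_j:\F_p^a\to\F_p$ be the multilinear extension of the configuration at time $j$. Let $I(z,u,v,w)$ be the multilinear extension of the indicator of $(u,v,w)=(z-1,z,z+1)$ modulo $2^a$. Then
\[
V_{j+1}(z)=\sum_{u,v,w\in\{0,1\}^a}I(z,u,v,w)\,\psi\bigl(V_j(u),V_j(v),V_j(w)\bigr).
\]
Both $V_0$ and $I$ can be evaluated in polynomial time. For $I$, a finite automaton checks the relation one bit position at a time, so $I$ is computed by a product of constant-size matrices that are multilinear in disjoint sets of variables.

Starting from $V_j$, first form the summand, and then perform the $3a$ binary summations one at a time. Doing so for every $j$ gives polynomials $\Phi_0,\ldots,\Phi_T$ on $\F_p^{4a}$ of degree $O(a)$, where $T=(3a+1)2^a$. Here $\Phi_0=V_0$, and $\Phi_T(0)=1$ exactly when the input is accepted. Each value $\Phi_{\tau+1}(z)$ is computable in polynomial time from the values of $\Phi_\tau$ at three points $z_1,z_2,z_3$, which are computable from $(\tau,z)$.

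\smallskip
\noindent\emph{Statements and rules.}
A \emph{statement} is a triple $(\tau,z,c)$. It is \emph{true} if $\Phi_\tau(z)=c$. Fix an even integer $g=O(a)$ exceeding the degrees of all $\Phi_\tau$. A \emph{rule} consists of $\tau<T$, a point $z$, a direction $v\in\F_p^{4a}$, and values $c_{i\lambda}\in\F_p$. Its $3g$ \emph{premises} are
\[
(\tau,\ z_i+\lambda v,\ c_{i\lambda})\qquad(1\le i\le3,\ 1\le\lambda\le g).
\]
Interpolate the claimed values on each of the three lines to $\lambda=0$, and compute from the results a claimed value $c$ of $\Phi_{\tau+1}(z)$. The \emph{conclusion} is $(\tau+1,z,c)$. If all premises are true, so is the conclusion.

\smallskip
\noindent\emph{The axioms.}
Put $h=2a$. There is a variable $x(\beta,j)$ for each statement $\beta$ and each index $j\in\F_p^{h+1}$. If $\beta$ is a true statement with $\tau=0$, then $x(\beta,j)$ is an axiom.

A triple $(\rho,j,i)$, consisting of a rule, an index, and a premise number, can be recorded injectively in $O(a)$ field elements. Let $f_{\rho,j,i}$ be $Y^h$ times the polynomial with these coefficients. Choose $r=O(a)$ greater than $g$, $h$, and the degrees of all these polynomials, and choose $p$ between $4hr$ and $8hr$. For each rule $\rho$ with premises $\beta_1,\ldots,\beta_{3g}$ and conclusion $\beta_0$, each $j$, and each $f\in\F_p[Y]$ of degree less than $h$, include the axiom
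\begin{equation}\label{eq:axiom}
x(\beta_0,j)+\sum_{i=1}^{3g}\sum_{y\in\F_p}x\bigl(\beta_i,\operatorname{jet}(f_{\rho,j,i}+f,y)\bigr).
\end{equation}
The arity $k=1+3gp$ is odd, so an axiom with one variable can be written as $k$ copies of that variable. Name variables and axioms by bit strings of a common polynomial length, and assign a fixed one-variable axiom to each unused name. The terms of an axiom are computable from its name in polynomial time, which gives the circuits $\phi_i$. The goal is $x((T,0,1),0)$.

\smallskip
\noindent\emph{Accepted inputs.}
Let $X_\tau$ consist of all variables $x((\tau,z,\Phi_\tau(z)),j)$. For a variable in $X_{\tau+1}$, use~\eqref{eq:axiom} with a uniform direction $v$, the true premise values, and an independent uniform $f$. For fixed $i$ and $y$, the point of the premise $\beta_i$ is uniform. The last $h$ coordinates of its jet are uniform and independent of that point. A random term also has uniform $y$, so it is uniform on $X_\tau$. This proves~(a).

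\smallskip
\noindent\emph{Rejected inputs.}
Call a variable false if its statement is false, and call an axiom \emph{unsound} if it has a false premise. The other axioms contain no false variables. For a derivable form $U$, let $\mu(U)$ be the least number of unsound axioms whose sum has the same false variables as $U$. This measure is subadditive and is at most one on axioms.

Consider $e\le2^{a+1}$ unsound axioms with distinct names. Their false premises give a set $S$ of distinct polynomials $f_{\rho,j,i}+f$, with $e\le|S|\le3ge$. For large $a$, we have $p|S|<2^h$. By Lemma~\ref{lem:expander}, the $p|S|$ jets take at least $3p|S|/4$ values, so at least $p|S|/2$ values occur exactly once. The corresponding variables can be cancelled only by the $e$ conclusions. Hence the sum contains at least $(p/2-1)e\ge2e$ false variables.

The goal is a single false variable. If it is derivable, it follows that $\mu(x_*)>2^{a+1}$. The first form in a derivation with $\mu>2^a$ has $\mu\le2^{a+1}$, and therefore has size greater than $2^{a+1}$. This proves~(b).
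\end{proof}

\subsection{Propagation of errors}
In a layered system, the error grows only linearly with the number of layers. The bound has no additive term, which is necessary for exactness.

\begin{lemma}\label{lem:errors}
For $k\ge3$ and $T\ge1$, there are integers $\kappa=O(k^2\log(kT))$ and $\Lambda_0=O(kT\log^2(kT))$ with the following property. Suppose that the variables of a $T$-layered system of arity $k$ carry consistent distributions on all sets of size at most $\kappa$, and every axiom is violated with probability at most $\eta$. Then $\Pr[x_*=1]\le\Lambda_0\eta$.
\end{lemma}
\begin{proof}
Let $r$ be the least positive integer with $6k^2r2^{-r}\le1/T$. Put $R=3kr$ and $\kappa=2kR$. Sample $R$ independent uniform variables from $X_\tau$, and let $B_\tau$ be the event that at least one of them equals $1$. Let $p_\tau$ be its probability, over both the sample and the local distribution. Then $p_0\le R\eta$. We claim that each $x\in X_{\tau+1}$ satisfies
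\begin{equation}\label{eq:step}
\Pr[x=1\text{ and not }B_\tau]\le r\eta+2k2^{-r}p_\tau.
\end{equation}

Draw $R+r$ independent tuples for $x$, and choose a uniform entry from each of the first $R$. These entries are independent and uniform on $X_\tau$, so we may use them to define $B_\tau$. Draw an assignment from the local distribution on $x$ and all entries of all tuples. Call a tuple \emph{bad} if it contains a variable equal to $1$. If $x=1$, then either one of the last $r$ axioms is violated, or the last $r$ tuples are all bad. The first event has probability at most $r\eta$. Denote the second by $A$.

Condition on the multiset of tuples and on the assignment. The order of the tuples and the choices of entries remain uniform, because the local distribution depends only on the set of variables. If no tuple is bad, then $A$ is impossible. Otherwise, $B_\tau$ has conditional probability at least $1/(2k)$, and there are two cases.
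\begin{itemize}
\item If at most half of the tuples are bad, then $A$ has conditional probability at most $2^{-r}$.
\item If more than half are bad, then at least $(R-r)/2\ge kr$ of the first $R$ are bad. Thus $B_\tau$ fails with conditional probability at most $(1-1/k)^{kr}\le2^{-r}$.
\end{itemize}
In every case, the conditional probability of $A$ without $B_\tau$ is at most $2k2^{-r}$ times that of $B_\tau$. Averaging proves~\eqref{eq:step}.

Apply~\eqref{eq:step} to each of $R$ independent samples from $X_{\tau+1}$. A union bound gives
\[
p_{\tau+1}\le(1+1/T)p_\tau+Rr\eta,
\]
and hence $p_\tau\le(1+1/T)^\tau(\tau+1)Rr\eta$. By~\eqref{eq:step}, also $\Pr[x_*=1]\le(1+1/T)p_{T-1}+Rr\eta$. We may therefore take $\Lambda_0=3(T+1)Rr$.
\end{proof}

\section{Compression to Polynomial Size}
\label{sec:compression}
We compress in two steps. The intermediate object has polynomially many variables, and its axioms are indexed by the sparse words of a linear code.

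\begin{definition}
A \emph{coded system} of arity $k$ consists of a finite set $A$ of labels, a linear code $\mathcal U\subseteq\F_2^A$, and a linear map $E$ from $\F_2^A$ to forms such that $|Ea|\le k$ for every label $a$. A \emph{derivation of width $w$} in this system is a sequence of forms of size at most $w$. Each is the sum of two earlier forms, or equals $Ec$ for some $c\in\mathcal U$ of Hamming weight $|c|\le w$.
\end{definition}

\begin{proposition}\label{prop:coded}
Given a succinct system of arity $k$ and an integer $W\ge1$, one can construct an integer $q$ and a coded system of arity $k$ with a variable $t$. The running time and $q$ are polynomial in $W$ and the size of the description. There are forms $\widehat x_\alpha$ of size $q$ for which the following hold, where $Ec$ is called \emph{elementary} if $c\in\mathcal U$ and $|c|=q$.
\begin{enumerate}[label=\textup{(\alph*)}]
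\item The form $t+\widehat x_*$ is elementary. For every axiom $\sum_ix_{\alpha_i}$, the form $\sum_i\widehat x_{\alpha_i}$ is a sum of at most $\sigma$ elementary forms whose partial sums have size at most $kq$. Here $\sigma$ is polynomial in the size of the description and independent of $W$.
\item If $t$ has a derivation of width $Wq$ in the coded system, then $x_*$ has a derivation of width $2kW$ in the succinct system.
\end{enumerate}
\end{proposition}

\subsection{Power sums}
Fix an integer $\ell\ge3$, and put
\[
L=2W,\qquad \Delta=2\ell,\qquad J=L^3\Delta+3L.
\]
Let $q$ be the least power of two greater than $2(L+1)J\Delta$, and let $F=\F_q$. For $e\in\{\ell,\Delta\}$, let $\mathcal C_e$ consist of the words $c\in\F_2^{F\times F}$ such that, for every $0\le j\le J$, the function
\[
\mu_j(\xi)=\sum_{y\in F}c(\xi,y)y^j
\]
is a polynomial in $\xi$ of degree at most $je$. We use $0^0=1$ and call the $\mu_j$ the \emph{moments} of $c$. These conditions are $\F_2$-linear, and a parity-check matrix can be computed in time polynomial in $q$. The graph of any polynomial of degree at most $e$ is a word of $\mathcal C_e$ of weight $q$.

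Let $K$ be an algebraic closure of $F(\xi)$. Fix distinct $\gamma_1,\ldots,\gamma_\ell\in F$. For each $i$, fix a valuation $\val_i$ of $K$ extending the order of vanishing at $\gamma_i$.

\begin{lemma}\label{lem:decode}
For every $c\in\mathcal C_\Delta$ with $|c|\le Wq$, there is a set $S(c)\subseteq K$ of size at most $2|c|/q$ such that
\[
\mu_j=\sum_{z\in S(c)}z^j\qquad(0\le j\le J),
\]
and $\val_i(z)\ge0$ for all $z\in S(c)$ and all $i$. No other set of size at most $2L$ has these power sums.
\end{lemma}
\begin{proof}
At least $q/2$ points $\xi\in F$ have a fiber $\{y:c(\xi,y)=1\}$ of size at most $L$. Let $r$ be the largest fiber size among these points, attained at $\xi_0$. The matrix $(\mu_{i+j})_{0\le i\le r,\ 0\le j\le J-r}$ has rank at most $r$ at each of them. Its minors of order $r+1$ have degree at most $(L+1)J\Delta<q/2$, so they vanish identically. If $r=0$, all moments vanish and we take $S(c)=\emptyset$. Assume that $r\ge1$.

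Write $H_e=(\mu_{e+i+j})_{0\le i,j<r}$. At $\xi_0$, the determinant of $H_0$ is the square of a nonzero Vandermonde determinant. Hence $\mu_0,\ldots,\mu_J$ satisfy a linear recurrence of order $r$ over $F(\xi)$. By Cramer's rule, its monic characteristic polynomial is regular at $\xi_0$, where it specializes to $\prod_y(Y-y)$, with $y$ ranging over the fiber. It therefore has distinct roots $z_1,\ldots,z_r\in K$, and
\[
\mu_j=\sum_{i=1}^r\lambda_iz_i^j\qquad(0\le j\le J).
\]
Each $\lambda_i$ is nonzero because $\det H_0\ne0$. In characteristic two, $\mu_{2j}=\mu_j^2$ for $j<r$. Thus $\sum_i(\lambda_i+\lambda_i^2)(z_i^2)^j=0$ for $j<r$. The $z_i^2$ are distinct, so every $\lambda_i$ equals one. Put $S(c)=\{z_1,\ldots,z_r\}$.

We have $\deg\det H_0\le r(r-1)\Delta<q/2$. Hence at least $q/2$ fibers have size at least $r$, and $r\le2|c|/q$.

Take $e=L^3\Delta$. The matrix $\operatorname{adj}(H_0)H_e$ has polynomial entries and eigenvalues $\det(H_0)z^e$ for $z\in S(c)$. These eigenvalues are integral over $F[\xi]$, so
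\[
\val_i(z)\ge-\frac{\val_i(\det H_0)}{e}>-\frac1L.
\]
Since $z$ has degree at most $L$ over $F(\xi)$, a finite value $\val_i(z)$ is rational with denominator at most $L$. It follows that $\val_i(z)\ge0$.

Finally, suppose that another set of size at most $2L$ has the same power sums. The symmetric difference has size at most $3L\le J$, and its power sums of orders $0,\ldots,J$ vanish. By the Vandermonde determinant, it is empty.
\end{proof}

\subsection{The coded system}
\begin{proof}[Proof of Proposition~\ref{prop:coded}]
We first break the circuits into steps that touch at most three bits.

\smallskip
\noindent\emph{Local templates.}
Add workspace to the $m$ input bits, giving strings of length $\ell$. Write each $\phi_i$ as a nonempty straight-line program whose steps overwrite one bit by a function of at most two bits. Arrange that it maps $(\alpha,\alpha')$ to $(\phi_i(\alpha),0)$ for every initial workspace $\alpha'$.

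Introduce a \emph{track} for the moment before each step of each program, and one track $0$ for the common end of all programs. For a track $\theta$ and a string $\alpha\in\{0,1\}^\ell$, let $\pi_\theta(\alpha)$ be the first $m$ bits after running the remaining steps on $\alpha$. The symbol $(\theta,\alpha)$ will stand for $x_{\pi_\theta(\alpha)}$.

A \emph{template} consists of a set $I$ of at most three positions, at most $k$ distinct tracks $\theta_j$, and strings $\beta_j$ supported on $I$. Its \emph{instances} are the formal sums
\[
\sum_j(\theta_j,\beta_j+\alpha),\qquad \alpha\text{ zero on }I.
\]
We use one template with $I=\emptyset$ on the $k$ initial tracks. For each step and each pattern on the positions it touches, we also use a template with two terms: the pattern before the step, and the updated pattern on the next track.

Substituting $x_{\pi_\theta(\alpha)}$ for $(\theta,\alpha)$ turns every instance into an axiom or zero. Conversely, start with an instance of the first template and run the programs one step at a time. This expresses any axiom, written in the symbols $(0,(\alpha,0))$, as a sum of instances whose partial sums have at most $k$ symbols. The number $\sigma$ of instances is one more than the total number of steps.

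\smallskip
\noindent\emph{Labels and variables.}
Let $P_\alpha\in F[\xi]$ have degree less than $\ell$ and satisfy $P_\alpha(\gamma_i)=\alpha_i$. Put $Z_I=\prod_{i\in I}(\xi-\gamma_i)$. The variables of the coded system are $t$ and $X(\theta,\xi,y)$, for tracks $\theta$ and $\xi,y\in F$. Each template has a block of labels $(\xi,y)\in F^2$, with
\begin{equation}\label{eq:label}
E(\xi,y)=\sum_jX\bigl(\theta_j,\ \xi,\ P_{\beta_j}(\xi)+Z_I(\xi)y\bigr).
\end{equation}
On this block we use the code $\mathcal C_\ell$. Encode $(\theta,\alpha)$ as $\sum_{\xi\in F}X(\theta,\xi,P_\alpha(\xi))$, and let $\widehat x_\alpha$ encode $(0,(\alpha,0))$. A final \emph{goal block} has $q$ labels, mapped to the $q$ variables of $\widehat x_*$, with $t$ added to one of these images. Its code consists of the all-zero and all-one words. Let $\mathcal U$ be the direct sum of the codes of the blocks.

If $\alpha$ is zero on $I$, then $P_\alpha/Z_I$ is a polynomial. Its graph lies in $\mathcal C_\ell$, and $E$ maps it to the encoding of the corresponding instance. This proves~(a).

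\smallskip
\noindent\emph{Decoding a derivation.}
Consider the image of a word $c\in\mathcal C_\ell$ under one term of~\eqref{eq:label}, with string $\beta$. Its moments are
\[
\sum_{i=0}^j\binom ji P_\beta^{j-i}Z_I^i\mu_i\qquad(0\le j\le J).
\]
The image therefore lies in $\mathcal C_\Delta$. When $|c|\le Wq$, these moments are the power sums of the set $P_\beta+Z_IS(c)$.

It follows that, for every form $U$ in a derivation of width $Wq$, the part $U_\theta$ on each track is a word to which Lemma~\ref{lem:decode} applies. For $z\in K$, let $\alpha(z)\in\{0,1\}^\ell$ have a $1$ in position $i$ exactly when $\val_i(z-1)>0$. Define
\[
\dec(U)=\sum_\theta\sum_{z\in S(U_\theta)}x_{\pi_\theta(\alpha(z))}+
\begin{cases}x_*,&t\in U,\\0,&t\notin U.\end{cases}
\]
This form has size at most $2W+1$. If $U$, $V$, and $U+V$ occur in the derivation, uniqueness in Lemma~\ref{lem:decode} gives $\dec(U+V)=\dec(U)+\dec(V)$.

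Now let $U=Ec$ with $|c|\le Wq$, and decode each template block of $c$. The resulting sets, together with the polynomial of $\widehat x_*$ if the goal block is nonzero, have at most $2W$ elements in total. A template uses each track at most once. By uniqueness, $S(U_\theta)$ is therefore the symmetric difference of the images of these elements on track $\theta$.

Let $y$ be an element decoded from a template block. Since all $\val_i(y)$ are nonnegative, $\alpha(P_{\beta_j}+Z_Iy)$ agrees with $\beta_j$ on $I$. Outside $I$, it agrees with $\alpha(Z_Iy)$, because $P_{\beta_j}$ vanishes at the corresponding points. So $y$ contributes an instance of the template, which becomes an axiom or zero. A nonzero goal block contributes $x_*+x_*=0$.

Thus $\dec(Ec)$ is a sum of at most $2W$ axioms, and is derivable in width $2kW$. Since $\dec(t)=x_*$, decoding the whole derivation proves~(b).
\end{proof}

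\subsection{Axioms of size three}
We now realize a coded system by an ordinary one. Its axioms are arranged along the product of a hypercube and a long path. A word can be moved along the path in small width only if it is sparse and belongs to the code.

\begin{lemma}\label{lem:realize}
Let a coded system of arity $k\ge3$ with a variable $t$ be given, together with integers $w\ge1$ and $B=2^b\ge|A|+4$. One can construct a parity system $\mathcal S$ with at most $31wB|A|(|A|+b+k+3)$ axioms, each of size at most three, in time polynomial in this number and the input size. There is a linear map $\iota$ that fixes $t$ and sends every other variable of the coded system to a sum of $B$ variables, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item for $c\in\mathcal U$, the form $\iota(Ec)$ is a sum of distinct axioms whose partial sums have size at most $(k+4)|c|B$;
\item if $t$ has a derivation of width $wB/(b+k+3)$ from $\mathcal S$, then it has a derivation of width $4kw$ in the coded system.
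\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma$ be the Cartesian product of the hypercube $\{0,1\}^b$ and a path on $\{1,\ldots,31w\}$. Its \emph{layers} are the copies of the hypercube, and its \emph{columns} are the copies of the path. Let $H$ be a parity-check matrix of $\mathcal U$ with at most $|A|$ rows.

For each $u\in\{0,1\}^b$, let $\iota_u$ send each variable other than $t$ to a private copy. Put $\iota_0(t)=t$, put $\iota_u(t)=0$ for $u\ne0$, and let $\iota=\sum_u\iota_u$. Introduce edge variables $X_{e,a}$ and check variables $Y_{v,i}$. For each vertex $v$ of $\Gamma$ and each label $a$, take the form
\begin{equation}\label{eq:long}
\sum_{e\ni v}X_{e,a}+\sum_iH_{ia}Y_{v,i}+
\begin{cases}\iota_u(Ea),&v=(u,1),\\0,&v\text{ is not in the first layer}.\end{cases}
\end{equation}
To obtain $\mathcal S$, split each such form $z_1+\cdots+z_j$ with $j>3$ into
\[
z_1+z_2+z_2',\quad z_2'+z_3+z_3',\quad\ldots,\quad z_{j-2}'+z_{j-1}+z_j,
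\]
using private \emph{prefix variables} $z_i'$.

For a family $\mathbf c=(c_v)$ of words in $\F_2^A$, let $\partial\mathbf c$ be the sum of~\eqref{eq:long} over all $v$ and all $a\in c_v$. Its coefficient vector at an edge $vv'$ is $c_v+c_{v'}$, and its vector of check coefficients at $v$ is $Hc_v$. If every $c_v$ equals the same $c\in\mathcal U$, then $\partial\mathbf c=\iota(Ec)$.

\smallskip
\noindent\emph{Proof of \textup{(a)}.}
Assume that $c\ne0$. Add the axioms for this constant family layer by layer, taking the vertices of each layer in binary order. An initial segment of the hypercube has at most $2^i$ outgoing edges in direction $i$, for $0\le i<b$. Hence at most $2B$ edges leave the set of finished vertices, and they contribute at most $2B|c|$ variables. The images of the maps $\iota_u$ contribute at most $kB|c|$. The current vertex adds at most $(b+2)|c|$ edge variables, $|A|$ check variables, and one prefix variable. The total is at most $(k+4)|c|B$.

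\smallskip
\noindent\emph{Proof of \textup{(b)}.}
For a form without prefix variables, let $\|\cdot\|$ count its variables, with all check variables at one vertex counted together as one. Replace each prefix variable by the prefix sum it represents, which has $\|\cdot\|\le b+k+3$. We obtain a derivation of $t$ from the forms~\eqref{eq:long} in which every line has $\|\cdot\|\le wB$.

Define the \emph{energy} of $\mathbf c$ as
\[
\sum_{vv'\in E(\Gamma)}|c_v+c_{v'}|+\#\{v:Hc_v\ne0\}.
\]
If a line equals $\partial\mathbf c+\iota(U)$, then $\mathbf c$ has energy at most $wB$. Call a layer \emph{calm} if its vertices and internal edges contribute less than $B/10$. At most $10w$ layers are not calm.

A set of at most $B/2$ hypercube vertices has at least as many outgoing edges as vertices. Apply this to each coordinate of $c_v$ in a calm layer. On more than $9B/10$ vertices of the layer, $c_v$ equals the coordinatewise majority and satisfies $Hc_v=0$. We call this element of $\mathcal U$ the \emph{value} of the layer. For two calm layers, more than $8B/10$ columns meet both layers in their values. Summing the energy along these columns shows that the two values differ in at most $2w$ coordinates.

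We prove by induction that every line can be written as $\partial\mathbf c+\iota(U)$, where some calm layer of $\mathbf c$ has value zero and $U$ has a derivation of width $4kw$ in the coded system.

First note that a calm layer of value zero forces $|U|\le2kw$. Indeed, more than $9B/10$ columns $u$ meet that layer in zero. In each of them, $|c_{(u,1)}|$ is at most the energy of the edges of the column. The part of the line in the $u$th copy is $\iota_u(U+Ec_{(u,1)})$. Averaging over these columns gives
\[
|U|\le1+\frac{kwB}{9B/10}\le2kw,
\]
where the first term accounts for $t$.

The assertion holds for zero and for each form~\eqref{eq:long}, with $U=0$. Suppose that a line is the sum of two lines represented by $(\mathbf c_1,U_1)$ and $(\mathbf c_2,U_2)$. Then $\mathbf c_1$, $\mathbf c_2$, and $\mathbf c_1+\mathbf c_2$ all have energy at most $wB$, so some layer is calm for all three. The value $c\in\mathcal U$ of the sum in this layer is the sum of the other two values. Hence $|c|\le4w$. Add $c$ to every word of $\mathbf c_1+\mathbf c_2$, and put
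\[
U=U_1+U_2+Ec.
\]
This represents the same line, and the chosen layer is now calm with value zero. The forms $U_1+U_2$, $Ec$, and $U$ all have size at most $4kw$, which completes the induction.

For the last line $t$, the energy is zero. Thus $\mathbf c$ is constant, and so it is zero. We conclude that $\iota(U)=t$, and therefore $U=t$.
\end{proof}

\section{EXP-Completeness for Connected Simple Unweighted Graphs}
\label{sec:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For membership in EXP, we may assume that $d\le n$. The moment matrix in~\eqref{eq:sos} has order at most $2^n$. Its off-diagonal entries lie in $[-1,1]$, and all moment vectors with nonconstant moments of absolute value at most $2^{-n}$ are feasible. The ellipsoid method~\cite{GLS} therefore computes $\SOS_d(G)$ within $1/3$ in time $2^{O(n)}$. This distinguishes the two cases.

For hardness, fix a language in EXP. A single edge with $d=1$ is a positive instance. Four triangles sharing one vertex, with $d=1$, form a negative instance when $9^\varepsilon<2$: the maximum cut is $8$, and the SDP value is $9$. We use these instances for the finitely many short inputs. Let the input length $n_0$ be sufficiently large.

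\smallskip
\noindent\emph{The parameters.}
Construct the succinct system of Proposition~\ref{prop:base}. Take $\kappa$ and $\Lambda_0$ from Lemma~\ref{lem:errors} and $\sigma$ from Proposition~\ref{prop:coded}, and put $\Lambda=\sigma\Lambda_0+1$. Choose an integer $M$, polynomial in $n_0$, that exceeds $n_0$, the size of the description, $\kappa$, $8k$, and $\log_2(2\Lambda)$.

Apply Proposition~\ref{prop:coded} with $W=4kM^4$. Then $q$ and $|A|$ are bounded by absolute powers of $M$. Apply Lemma~\ref{lem:realize} with $w=M^4q$, so that $4kw=Wq$. Provided that $b+3\le M$, the resulting system $\mathcal S$ has $N\le BM^{c_1}$ axioms, for an absolute constant $c_1$ with $M^{c_1}\ge|A|$. Take $B$ to be the least power of two exceeding $4M^{c_1+2}$. Then $b=O(\log M)$, and the degree in Lemma~\ref{lem:chebyshev} satisfies
\[
D\le M\sqrt{BM^{c_1}}+1\le B.
\]

Test by Gaussian elimination whether $t$ lies in the span of $\mathcal S$. If it does not, output the fixed negative instance. If it does, output the graph $G$ and the maximum cut from Lemma~\ref{lem:graph}, with
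\[
\omega=1+2D^2,\qquad d=4MqB.
\]
The construction takes polynomial time. Both $n$ and $N+1$ are at most $M^{c_2}$ for an absolute constant $c_2\ge4$. Put $\varepsilon=1/c_2$, so that $n^\varepsilon\le M$.

\smallskip
\noindent\emph{Accepted inputs.}
Consider any pseudo-expectation of level $MqB$ on the variables of $\mathcal S$. Assign to $x_\alpha$ the value of $\iota(\widehat x_\alpha)$, which depends on $qB$ bits. This gives consistent distributions on all sets of at most $M\ge\kappa$ variables of the succinct system.

By Proposition~\ref{prop:coded}(a) and Lemma~\ref{lem:realize}(a), the image of each succinct axiom is a sum of axioms of $\mathcal S$, each used at most $\sigma$ times. The partial sums have size at most
\begin{equation}\label{eq:width}
kqB+(k+4)qB\le4kqB\le MqB-3.
\end{equation}
By~\eqref{eq:union}, each succinct axiom is violated with probability at most $\sigma\pE\nu$. In the same way, $\Pr[t\ne x_*]\le\pE\nu$. The succinct system is $T$-layered, so Lemma~\ref{lem:errors} gives
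\[
\pE t\le(\sigma\Lambda_0+1)\pE\nu=\Lambda\pE\nu.
\]

In particular, every solution of $\mathcal S$ has $t=0$. Thus $t$ lies in the span, and the reduction outputs $G$. By Lemma~\ref{lem:chebyshev}, the inequality $\pE t\le\omega\pE\nu$ holds at level $MqB+3D+6\le2MqB$. Lemma~\ref{lem:graph}(a) now yields $\SOS_d(G)=\MC(G)$.

\smallskip
\noindent\emph{Rejected inputs.}
We may assume that the reduction outputs $G$. Since $2kW\le2^{n_0}$, the goal has no derivation of width $2kW$. By Proposition~\ref{prop:coded}(b), $t$ has no derivation of width $Wq$ in the coded system. By Lemma~\ref{lem:realize}(b) and $b+k+3\le2M$, it has no derivation of width $M^3qB/2$ from $\mathcal S$.

For $M\ge50$, we have $6Md+1\le M^3qB/2$. Lemma~\ref{lem:pseudo} therefore supplies a pseudo-expectation of level $3Md$ with $\pE t=1$ and $\pE\nu=0$. By Lemma~\ref{lem:graph}(b),
\[
\SOS_{\lfloor dn^\varepsilon\rfloor}(G)\ge\SOS_{Md}(G)\ge\MC(G)+1.\qedhere
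\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
An estimate between the exactness rank and $n^\varepsilon$ times that rank decides the promise problem by comparison with $dn^\varepsilon$. An estimate of $\SOS_d(G)$ within $1/3$ decides it by comparison with the supplied cut. The time hierarchy theorem gives a language in EXP that is not decidable in time $O(2^{n_0})$. Its reduction has $n\le n_0^c$ for some constant $c$, so any $\delta<1/c$ suffices. The statement about space follows from EXP-hardness.
\end{proof}

\section{Extensions}
\label{sec:extensions}
\subsection{Refutation degree and resolution width}
\begin{proof}[Proof of Theorem~\ref{thm:refutation}]
Use the equations of $\mathcal S$ together with $t=1$, and the same $d$ and $\varepsilon$. For rejected inputs, the preceding proof gives the required pseudo-expectation, whether or not $t$ is in the span of $\mathcal S$.

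For accepted inputs, \eqref{eq:width} shows that the image of every succinct axiom is derivable in width $4kqB$. By induction on $\tau$, so is $\iota(\widehat x)$ for every $x\in X_\tau$: derive the image of an axiom for $x$, and cancel its other terms one at a time. Hence $t$ is derivable in this width. Each addition involves at most $8kqB\le d$ variables. By completeness of resolution on those variables, the clauses of a sum follow in width $d$ from the clauses of its summands. The final clause contradicts $t=1$.
\end{proof}

A resolution refutation of width $d$ rules out consistent distributions on sets of $d+1$ variables that satisfy the equations. Indeed, every derived clause would hold with probability one. Conversely, a pseudo-expectation supplies such distributions up to its level. Theorem~\ref{thm:refutation} thus makes resolution width, Sherali--Adams degree, and sum-of-squares degree all EXP-hard to approximate within a polynomial factor. This holds although satisfiability of the instances is decidable by Gaussian elimination.

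\subsection{Fixed levels}
The question in~\cite{Bhardwaj} also mentions a fixed level $d$. In that case, NP-hardness follows from the reduction in that paper by a short argument. From a formula with $m$ clauses, the reduction produces a graph with $\SOS_1(G)=9m$. Its maximum cut is $9m$ if the formula is satisfiable, and at most $9m-1$ otherwise.

For fixed $d$, estimate $\SOS_d(G)$ within $1/4$ in polynomial time. If the estimate is below $9m-1/2$, the formula is unsatisfiable. Output $K_{2d+1}$, on which level $d$ is not exact~\cite{Laurent}. Otherwise output $G$. In this case $9m-1<\SOS_d(G)\le9m$, so level $d$ is exact if and only if the formula is satisfiable.

\section{Summary and Conclusion}
\label{sec:conclusion}
At level one, the difficulty of recognizing exactness lies in finding a maximum cut. Once such a cut is known, a slack matrix decides the question~\cite{DP,Bhardwaj}. Theorem~\ref{thm:main} shows that the full hierarchy behaves differently. A maximum cut of our graphs is explicit, yet deciding whether a given level certifies its optimality is as hard as an arbitrary exponential-time computation. The hardness survives a polynomial error in the level and a constant additive error in the value.

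Three questions remain. First, we proved membership in EXP only under the gap promise. Without it, recognition involves an exact comparison for an SDP of exponential size. Second, our levels grow polynomially with $n$, and we do not know whether evaluating a fixed level $d$ requires time $n^{\Omega(d)}$. Third, our exponent $\varepsilon$ is small. It would be interesting to determine whether the exactness rank is EXP-hard to approximate within $n^{1-o(1)}$.

\end{document}
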